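# Beyond the 1-facets: the worst case strength of master knapsack facets

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxation gap of a nontrivial facet of the master knapsack polytope is the largest factor by which the optimum of a nonnegative objective can grow when that facet alone is deleted. Shim, Chopra and Cao proved that the 1-facets have gap $3/2$, $4/3$ or $5/4$, and that all other nontrivial facets have gap below $3/2$. We lower the latter bound to $7/6$. This is best possible, and only $1/3$-facets and $1/4$-facets can attain it. We then determine how the gap decays, uniformly in the order of the polytope. Among facets with $m\ge3$ distinct positive coefficients, the worst case gap is $1+\Theta(1/m)$. Among $1/k$-facets with $k\ge K$, it is $1+(\log K)^{-2+o(1)}$ as $K\to\infty$. Thus all $1/k$-facets become weak as $k$ grows, but the bound $1+1/k$ known for regular $1/k$-facets fails in general.

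**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

## 1 Introduction

Let $n\ge3$ and $\lambda=(1/n,2/n,\dots,n/n)$. The *master knapsack polytope* $P(K(n))$ is the convex hull of the integer solutions of

$$\lambda t=1,\qquad t\ge0. \tag{1}$$

Its facets other than the non-negativity constraints are called *knapsack facets*. We write them as $\xi t\le1$ with $\xi_1=0$ and $\xi_n=1$. A knapsack facet is a *$1/k$-facet* if $k$ is the least positive integer such that every coefficient is either $1/2$ or a multiple of $1/k$. Each knapsack facet is a $1/k$-facet for exactly one $k$, and the *1-facets* are those with all coefficients in $\{0,1/2,1\}$.

Adapting the worst case comparison of Goemans [6], Shim, Chopra and Cao [11] measured a facet by the effect of deleting it. Let $P(K(n)-\xi)$ be the polytope defined by (1) and all knapsack facets other than $\xi$. The *$\xi$-relaxation gap* is the largest ratio between the maxima of a nonnegative objective over $P(K(n)-\xi)$ and over $P(K(n))$. By [11, Eq. (6)] it equals

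$$g(\xi)=\max\{\xi t: t\in P(K(n)-\xi)\}. \tag{2}$$

It is shown in [11] that the 1-facets have gap $3/2$, $4/3$ or $5/4$. For the remaining facets, the general bound there is $g(\xi)<3/2$ (Theorem 8.2). Better bounds are given for three families:

- at most $7/6$ for $1/3$-facets;
- less than $5/4$ for $1/4$-facets;
- less than $1+1/k$ for the regular $1/k$-facets of Aráoz et al. [2], and at most $1+1/(2k)$ when $k$ is odd.

Computations for $n\le26$ suggested that $7/6$ is the largest gap outside the 1-facets [11, Observations 3 and 4]. This was left unproved even for $1/4$-facets.

We prove the following for every $n$ and every knapsack facet $\xi$ that is not a 1-facet.

1. $g(\xi)\le 7/6$, and equality is possible only for $1/3$-facets and $1/4$-facets.
2. If $\xi$ has $m$ distinct positive coefficients, then $g(\xi)\le1+4/(m+2)$.
3. If $\xi$ is a $1/k$-facet with $k\ge16$, then $g(\xi)\le 1+16(\ln\ln k)^3/(\ln(k/2))^2$.

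The first bound is attained. The second has the right order, since for each $m\ge3$ there are facets with $m$ distinct positive coefficients and gap exactly $1+1/(2m)$. The exponent 2 in the third is also right, since there are $1/k$-facets with arbitrarily large $k$ and gap at least $1+10^{-4}(\log_2k)^{-2}$.

The upper bounds in [11] come from dual certificates built from explicitly known facets. We work instead with the integer points on the deleted facet, so we do not need to know the other facets. Sections 2 and 3 develop this approach. Sections 4, 5 and 6 prove the three bounds, and Sect. 7 constructs the strong facets with large $k$.

Chopra, Shim and Steffy [3,4] studied the description and separation of $1/k$-facets for small $k$, together with their size in shooting experiments. Our results concern the gap and not that size. Knapsack facets are discrete counterparts of extreme dual-feasible functions, for which see Fekete and Schepers [5] and Köppe and Wang [9]. Köppe and Zhou [10] bounded the denominators of cyclic group facets by a determinant estimate. We use such an estimate in Sect. 6, after first using the gap to reduce the size of the system.

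## 2 Steps and tight partitions

We rely on the following description, due to Gomory [7] and Aráoz [1], in the form given in [11, Theorem 2.1].

**Theorem 2.1** *The knapsack facets are the extreme points of the polytope $S(n)$ defined by $\xi_1=0$, $\xi_n=1$ and*

$$\xi_i+\xi_{n-i}=1\quad(1\le i<n), \tag{3}$$

$$\xi_i+\xi_j+\xi_l\le1\quad(i,j,l\ge1,\ i+j+l=n). \tag{4}$$

Given (3), the inequalities (4) are the usual superadditivities $\xi_i+\xi_j\le\xi_{i+j}$. We put $\xi_0=0$. Every point of $S(n)$ is a non-decreasing sequence.

Fix a knapsack facet $\xi$. We regard an integer solution $x$ of (1) as a *partition* of $n$, that is, a multiset with $x_i$ parts equal to $i$. The *value* of a part $i$ is $\xi_i$, and the value of a multiset is the sum of the values of its parts. The *waste* of a partition $x$ is $1-\xi x\ge0$, and $x$ is *tight* if its waste is zero. Let $r(c)$ be the largest multiplicity of the part $c$ in a tight partition. By (3), $r(c)\ge1$.

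Put $s_i=\xi_i-\xi_{i-1}$, and call $i$ a *step* if $s_i>0$. The index 1 is not a step, and (3) gives $s_{n+1-i}=s_i$. A *landing* is a maximal interval of $\{0,\dots,n\}$ on which $\xi$ is constant. Each step is the first index of a landing, and the reflection $i\mapsto n-i$ maps landings to landings.

**Lemma 2.2** *The following hold in a tight partition.*

*(a) A group of parts with sum $c$ has value $\xi_c$. Hence merging it into one part keeps the partition tight.*

*(b) If $c$ is a part and $c'$ is one of the remaining parts, then $s_{c+1}\le s_{c'}$. In particular, if $c+1$ is a step, then all the remaining parts are steps.*

*Consequently, $r(c)=1$ whenever $c+1$ is a step and $c$ is not.*

*Proof* The group has value at most $\xi_c$, and the other parts have value at most $\xi_{n-c}=1-\xi_c$. Both bounds must be equalities, which proves (a). Moving one unit from $c'$ to $c$ gives a partition of value $1+s_{c+1}-s_{c'}$. This value is at most 1, which proves (b). □

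Now suppose that $\xi$ is not a 1-facet. Let $a<a'$ be its first two steps, and write

$$\varepsilon=\xi_a<\tfrac12,\qquad \varepsilon'=\xi_{a'},\qquad b=a-1\ge1 .$$

Since $\xi_{i+a}\ge\xi_i+\varepsilon$, a landing has at most $a$ elements. In particular $a'\le2a$. We call a step *full* if its landing has exactly $a$ elements.

**Lemma 2.3** *Let $\xi$ be a knapsack facet that is not a 1-facet.*

*(a) In a tight partition containing $b$, all the remaining parts are full steps. Also $r(b)=1$.*

*(b) $a\le n/3$ and $\varepsilon\le1/3$.*

*(c) If $\varepsilon=1/3$, then $\xi$ is a $1/3$-facet. If $\varepsilon<1/3$, then $\varepsilon'\le1-2\varepsilon$.*

*(d) If $\varepsilon'\ge1/2$ and $\varepsilon\ne1/3$, then $\xi$ is a $1/4$-facet with $\varepsilon=1/4$ and $2a+a'\le n$.*

*Proof* By Lemma 2.2, $r(b)=1$, and each remaining part $z$ is a step with $\xi_{z+b}=\xi_z$. This proves (a).

Call a tight partition into three parts of positive value a *positive triple*. We claim that, for each coefficient $v\in(0,1/2)$, some positive triple has a part of value $v$ or $1-v$. Suppose not. Let $d_i=1$ if $\xi_i=v$, let $d_i=-1$ if $\xi_i=1-v$, and let $d_i=0$ otherwise. A tight triple that is not positive has values $0,w,1-w$ for some $w$. Hence $d$ sums to zero on every tight triple, and $\xi\pm\theta d\in S(n)$ for small $\theta>0$. This contradicts Theorem 2.1.

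A positive triple cannot contain the value $1-\varepsilon$. So some positive triple has values $\varepsilon\le v\le v'$, which proves (b).

If $\varepsilon=1/3$, all parts of all positive triples have value $1/3$. By the claim, $1/3$ is then the only coefficient in $(0,1/2)$. If $\varepsilon<1/3$, then $\varepsilon<v'\le1-2\varepsilon$. This proves (c).

In (d), all coefficients lie in $\{0,\varepsilon,1/2,1-\varepsilon,1\}$, so the triple has values $\varepsilon,\varepsilon,1/2$. Its parts are at least $a$, $a$ and $a'$. □

## 3 A general approach to bounding the gap

In this section we give three tools for upper bounds and one for lower bounds.

### 3.1 Upper bounds

In all our upper bound proofs, $\xi$ is a knapsack facet that is not a 1-facet, and $t$ is an optimal solution of (2). We write $g(\xi)=\xi t=1+\delta$. Since a facet is irredundant, $\delta>0$.

The point $t$ violates only one facet. Therefore the segment from $t$ to a point of the polytope crosses the hyperplane $\xi t=1$ inside that facet. This is the classical beneath-beyond observation [8], which we use in the following form.

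**Lemma 3.1** *Let $x$ be a partition with waste $w>0$, and let $u=\delta/w$. There are weights $\mu_p\ge0$ on the tight partitions $p$ such that*

$$t+ux=\sum_p\mu_p\,p,\qquad\sum_p\mu_p=1+u. \tag{5}$$

*Proof* The point $(t+ux)/(1+u)$ lies in $P(K(n)-\xi)$. Its value under $\xi$ is $(1+\delta+u-uw)/(1+u)=1$. It therefore lies on the facet $\xi$ of $P(K(n))$, and so it is a convex combination of tight partitions. □

Let $W(c)$ be the total weight in (5) of the partitions containing $c$. Reading off coordinate $c$ gives

$$W(c)\ge\frac{t_c+ux_c}{r(c)}. \tag{6}$$

If no tight partition contains two of the distinct integers $c_1,\dots,c_j$, then $W(c_1)+\dots+W(c_j)\le1+u$.

**Lemma 3.2** *If $z<n/2$ is a step, then $\delta\le r(z-1)\,s_z$. In particular, $\delta\le\varepsilon$.*

*Proof* Take $x=\{z-1,\,n-z,\,1\}$, whose waste is $s_z$. A partition containing both $z-1$ and $n-z$ equals $x$, so it is not tight. Since $r(n-z)=1$, we obtain $u+u/r(z-1)\le1+u$, which is the first assertion. For the second, take $z=a$ and use Lemma 2.3(a),(b). □

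A *splitting* of a step $z$ is a multiset of steps with sum $z$ and value $\xi_z$. We call a step $z<n/2$ an *atom* if $\{z\}$ is its only splitting. Every step smaller than both $2a$ and $n/2$ is an atom.

**Lemma 3.3** *Let $z$ be a step with $r(n-z)=1$. Put $\kappa=2$ if $2z=n+1$, and $\kappa=1$ otherwise. Then $t\ge(\kappa\delta/s_z)\,y$ for some convex combination $y$ of splittings of $z$. In particular,*

$$t_z\ge\delta/s_z\quad\text{for every atom }z, \tag{7}$$

$$\sum_{z\text{ full}}\xi_zt_z\ge\delta/\varepsilon. \tag{8}$$

*Proof* Take $x=\{z-1,\,n-z,\,1\}$ again, so that $u=\delta/s_z$. By (6), $W(n-z)\ge\kappa u$.

Since $n-z+1$ is a step, Lemma 2.2 shows that removing $n-z$ from a tight partition leaves a splitting of $z$. This splitting does not contain 1, which is not a step. It therefore does not contain $z-1$. Nor does it contain $n-z$, because $r(n-z)=1$. So these splittings use only coordinates on which $x$ vanishes, and (5) gives $t\ge W(n-z)\,y$.

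For an atom $z$ we have $n-z>n/2$, so $r(n-z)=1$ and (7) follows. For (8), take $z=n-b$. Then $s_z=\varepsilon$ and $\xi_z=1$. By Lemma 2.3(a), $r(b)=1$ and every splitting of $z$ consists of full steps. □

### 3.2 Lower bounds

The next lemma abstracts the argument used for the primal certificates in [11].

**Lemma 3.4** *Let $\xi\in S(n)$, and let $q\ge0$ satisfy $\lambda q\le1<\xi q$. Suppose that each inequality (4) that is strict at $\xi$ is also strict at every $\eta\in S(n)$ with $\eta q>1$. Then $\xi$ is a knapsack facet and $g(\xi)\ge\xi q$.*

*Proof* Some extreme point $\eta$ of $S(n)$ has $\eta q>1$. For any such $\eta$, every constraint binding at $\eta$ is binding at $\xi$, and hence $\eta=\xi$. So $\xi$ is a knapsack facet, and all other knapsack facets $\eta$ satisfy $\eta q\le1$. Adding $n(1-\lambda q)$ to $q_1$ gives a point of $P(K(n)-\xi)$ of value $\xi q$. □

## 4 A sharp global upper bound

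In this section we prove the bound $7/6$. The four lemmas below divide the facets according to their first two steps.

**Lemma 4.1** *If $a'=2a$, then $\delta\le\varepsilon/2$.*

*Proof* Let $c=n-2b$ and $x=\{b,b,c\}$. Since $a\le2b\le2a-2$, we have $\xi_c=1-\varepsilon$, and $x$ has waste $\varepsilon$. As $\xi_c>1/2$, we have $r(c)=1$. Also $s_c=s_{2a-1}=0$, so by Lemma 2.3(a) no tight partition contains both $b$ and $c$. By (6), $2u+u\le1+u$. Thus $\delta/\varepsilon=u\le1/2$. □

For $k\ge5$, the regular $1/k$-facets of [2] have $\varepsilon=1/k$ and $a'=2a$. Their gap is therefore at most $1+1/(2k)$. In [11] this bound was obtained only for odd $k$.

**Lemma 4.2** *If $n/2\le a'<2a$, then $\xi$ is a $1/3$-facet and $\delta\le1/6$.*

*Proof* Here $\varepsilon'\ge1/2$ and $2a+a'>n$. By Lemma 2.3(c),(d), $\varepsilon=1/3$ and $\xi$ is a $1/3$-facet.

Let $z=\lfloor n/2\rfloor+1$. Then $\xi_z=2/3$, and $s_z$ is $1/3$ for odd $n$ and $1/6$ for even $n$. In both cases $\kappa/s_z=6$. A splitting of $z$ can only be $\{z\}$ or $\{a,a\}$. The step $a$ is not full, and neither is $z$, whose landing is the reflection of that of $a$.

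If $r(n-z)=1$, Lemma 3.3 gives $\xi_at_a+\xi_zt_z\ge6\delta\cdot\frac23=4\delta$. Adding (8) yields $1+\delta\ge4\delta+3\delta$, as required.

If $r(n-z)\ge2$, then $n-z$ is a step by Lemma 2.2, so $\lceil n/2\rceil-1=a$. Together with $2\le a\le n/3$, this forces $n=6$ and $\xi=(0,\frac13,\frac12,\frac23,1,1)$. Then $\xi\le\lambda+\frac16\eta$ for the 1-facet $\eta=(0,0,\frac12,1,1,1)$, and so $\xi t\le7/6$. □

**Lemma 4.3** *If $a'<\min\{2a,n/2\}$ and $a'$ is not full, then $\delta\le1/6$. Equality requires $\xi$ to be a $1/3$-facet or a $1/4$-facet.*

*Proof* Both $a$ and $a'$ are atoms, and neither is full. By (7) and (8),

$$1+\delta\ \ge\ \delta+\frac{\delta\varepsilon'}{\varepsilon'-\varepsilon}+\frac\delta\varepsilon,
\qquad\text{so}\qquad
\frac1\delta\ \ge\ \frac1\varepsilon+\frac{\varepsilon'}{\varepsilon'-\varepsilon}.$$

The last expression is strictly decreasing in $\varepsilon'$, and $\varepsilon'\le1/2$ because $a'<n/2$. If $\varepsilon\le1/4$ or $\varepsilon=1/3$, then

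$$\frac1\delta\ge\frac1\varepsilon+\frac1{1-2\varepsilon}=6+\frac{(1-3\varepsilon)(1-4\varepsilon)}{\varepsilon(1-2\varepsilon)}\ge6 .$$

Equality throughout requires $\varepsilon'=1/2$ and $\varepsilon\in\{1/3,1/4\}$, so that $\xi$ is a $1/3$-facet or a $1/4$-facet. If $1/4<\varepsilon<1/3$, then $\varepsilon'\le1-2\varepsilon$ by Lemma 2.3(c). In that case

$$\frac1\delta\ge\frac1\varepsilon+\frac{1-2\varepsilon}{1-3\varepsilon}=6+\frac{(1-4\varepsilon)^2}{\varepsilon(1-3\varepsilon)}>6. \qquad\square$$

**Lemma 4.4** *If $a'<\min\{2a,n/2\}$ and $a'$ is full, then $\delta\le1/6$. Equality requires $\xi$ to be a $1/4$-facet.*

*Proof* The landing of $a'$ is $[a',a'+a-1]$, which contains $2a$. Hence

$$2\varepsilon\le\xi_{2a}=\varepsilon'\le1/2 .$$

Let $b'=a'-1$, $c=n-b-b'$ and $x=\{b,b',c\}$. Since $b+b'=a'+a-2$, we have $\xi_c=1-\varepsilon'$ and $s_c=s_{a'+a-1}=0$. The three parts of $x$ have the distinct values $0$, $\varepsilon$ and $1-\varepsilon'$, so $u=\delta/(\varepsilon'-\varepsilon)$.

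The indices $b+1$ and $b'+1$ are steps, while $b$ and $c$ are not. By Lemma 2.2(b), no tight partition contains two of $b,b',c$.

We next show that $W(b')\ge u$. This follows from (6) if $r(b')=1$. Otherwise $b'$ is a step by Lemma 2.2, so $b'=a$ and $a'=a+1$. Lemma 2.2(a) then gives $\varepsilon'=\xi_{2a}=2\varepsilon$, so $u=\delta/\varepsilon$. Since $3a\ge2a'$, we have $\xi_{3a}\ge4\varepsilon>3\varepsilon$, and therefore $r(a)=2$. Now $t_a\ge u$ by (7), and (6) again gives $W(b')\ge u$.

Adding $W(b)$, $W(b')$ and $W(c)$, we obtain $2u+u/r(c)\le1+u$.

If $\varepsilon'<1/2$, then $r(c)=1$ and $2\delta\le\varepsilon'-\varepsilon$. Together with $\delta\le\varepsilon$, this gives $3\delta\le\varepsilon'<1/2$.

If $\varepsilon'=1/2$, then $\varepsilon=1/4$ and $\xi$ is a $1/4$-facet by Lemma 2.3(d). Here $r(c)\le2$, so $u\le2/3$ and $\delta=u/4\le1/6$. □

**Theorem 4.5** *Every knapsack facet $\xi$ that is not a 1-facet satisfies $g(\xi)\le7/6$. If equality holds, then $\xi$ is a $1/3$-facet or a $1/4$-facet.*

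*Proof* Since $a'\le2a$, one of Lemmas 4.1–4.4 applies. In the case of Lemma 4.1 we have $\delta\le\varepsilon/2\le1/6$. Equality there forces $\varepsilon=1/3$, and then $\xi$ is a $1/3$-facet by Lemma 2.3(c). □

The value $7/6$ is attained by a $1/3$-facet for $n=7,11,15,\dots$ and by a $1/4$-facet for $n=10,16,22,\dots$ [11, Theorems 6.4 and 7.5]. The first family also appears in Proposition 5.3 below.

## 5 The facets with many distinct coefficients

In this section we bound the gap in terms of the number of distinct positive coefficients, which equals the number of steps. A step may be much smaller than $\delta$, but then the step just before it is not.

**Lemma 5.1** *If $z<n/2$ is a step with $s_z<\delta$, then $c=z-1$ is a step and $s_c\ge\delta/4$.*

*Proof* Put $r=r(c)$. Lemma 3.2 gives $s_z\ge\delta/r$, so $r\ge2$. Lemma 2.2(b) then gives $s_c\ge s_z\ge\delta/r$. This settles the case $r\le4$. If $c=2$, then $s_c=\varepsilon\ge\delta$.

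Assume now that $r\ge5$ and $c\ge3$, and put $j=\lceil r/4\rceil$. Since $n/2-jc\ge(r/2-j)c\ge3/2$, we have $jc+1<n/2$.

Take a tight partition with $r$ copies of $c$ and merge $j$ of them. At least one copy remains, so Lemma 2.2 gives $\xi_{jc}=j\xi_c$ and $s_{jc+1}\le s_c$. The index $jc+1$ is a step, because

$$\xi_{jc+1}\ge(j-1)\xi_c+\xi_{c+1}>\xi_{jc}.$$

In any tight partition, a part $jc$ can be replaced by $j$ copies of $c$ without changing the value. Hence $r(jc)\le r/j\le4$. Lemma 3.2 now gives $\delta\le4s_{jc+1}\le4s_c$. □

**Theorem 5.2** *If a knapsack facet $\xi$ is not a 1-facet and has $m$ distinct positive coefficients, then $g(\xi)\le1+4/(m+2)$.*

*Proof* List the $\ell$ steps below $n/2$ in increasing order. Start a new block at each step $z$ with $s_z\ge\delta$. The first step $a$ is such a step.

By Lemma 5.1, every step of a block except possibly the last has $s_z\ge\delta/4$. So the sum of $s_z$ over a block of $L$ steps is at least $(L+2)\delta/4$; this also holds for $L=1$. Summing over the blocks gives $(\ell+2)\delta/4\le1/2$. Since $s_{n+1-z}=s_z$, we have $m\le2\ell+2$. Hence $(m+2)\delta\le4$. □

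The order $1/m$ is attained by the classical rounding inequalities (compare [2,5]). The case $m=3$ of the next result is [11, Theorem 6.4].

**Proposition 5.3** *Let $m\ge3$, $a\ge2$ and $n=(m+1)a-1$. Then $\xi_i=\lfloor i/a\rfloor/m$ defines a knapsack facet with $g(\xi)=1+1/(2m)$.*

*Proof* We have $\xi\in S(n)$, because the floor function is superadditive and $\lfloor i/a\rfloor+\lfloor(n-i)/a\rfloor=m$. Let $q_a=m+1/2$, with all other coordinates of $q$ zero. Then $\lambda q\le1$ and $\xi q=1+1/(2m)$.

Let $\eta\in S(n)$ satisfy $\eta q>1$, and put $\beta=1-m\eta_a$. Then $2\beta<\eta_a$. For every $i$,

$$\eta_i=1-\eta_{n-i}\le1-\bigl(m-\lfloor i/a\rfloor\bigr)\eta_a=\beta+\lfloor i/a\rfloor\eta_a .$$

If (4) is strict at $\xi$, the three floors sum to at most $m-1$. Then

$$\eta_i+\eta_j+\eta_l\le3\beta+(m-1)\eta_a=1+2\beta-\eta_a<1 .$$

Lemma 3.4 shows that $\xi$ is a facet with gap at least $1+1/(2m)$. Lemma 4.1 gives the reverse inequality. □

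## 6 A decreasing bound for all $1/k$-facets

In this section we bound the gap in terms of $k$ alone. The atoms determine all the coefficients, and (7) limits how many atoms there can be. Let $A$ be the set of atoms. It contains $a$.

**Lemma 6.1** *If $\xi$ is a $1/k$-facet that is not a 1-facet, then $k\le2\prod_{z\in A}\xi_z^{-1}$.*

*Proof* Define $y^i\in\mathbb Z_+^A$ for $0\le i<n/2$ recursively, starting with $y^0=0$.

- If $i$ is not a step, let $y^i=y^{i-1}$.
- If $i$ is an atom, let $y^i$ be its unit vector.
- Otherwise, choose a splitting of $i$ into smaller steps $z$ and add up their vectors $y^z$.

For $w\in\mathbb R^A$, let $\eta(w)_i$ be $y^iw$ for $i<n/2$, be $1/2$ for $i=n/2$, and be $1-y^{n-i}w$ for $i>n/2$. Then $\eta(w)$ satisfies the equations of $S(n)$, and $\eta(w^*)=\xi$ for $w^*=(\xi_z)_{z\in A}$.

Consider a tight triple $i\le j\le l$. According as $l<n/2$, $l=n/2$ or $l>n/2$, equality in (4) at $\eta(w)$ reads

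$$(y^i+y^j+y^l)w=1,\qquad(y^i+y^j)w=\tfrac12,\qquad\text{or}\qquad(y^i+y^j-y^{n-l})w=0 .$$

In each case the integer coefficient vector $R$ satisfies $\sum_{z\in A}|R_z|\xi_z\le1$.

Since $\xi$ is an extreme point, any solution $w$ of all these equations has $\eta(w)=\xi$, and hence $w=w^*$. So $|A|$ of the coefficient vectors form a nonsingular matrix $M$. Multiply column $z$ of $M$ by $\xi_z$. Every row then has norm at most 1, and Hadamard's inequality gives $|\det M|\prod_{z\in A}\xi_z\le1$.

By Cramer's rule, every coefficient of $\xi=\eta(w^*)$ is a multiple of $1/(2|\det M|)$. Thus $k\le2|\det M|$. □

**Theorem 6.2** *Let $\xi$ be a $1/k$-facet that is not a 1-facet, and let $\delta=g(\xi)-1$. Then $\delta\ln^2(k/2)\le2\ln^3(1/\delta)$. In particular, for $k\ge16$,*

$$g(\xi)\le1+\frac{16(\ln\ln k)^3}{\ln^2(k/2)}. \tag{9}$$

*Proof* By (7), $\sum_{z\in A}\xi_z/s_z\le(1+\delta)/\delta$.

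Put $L=\ln(1/\delta)$. Then $L\ge\ln(1/\varepsilon)$ by Lemma 3.2, and $L>1$ by Theorem 4.5. The function $\varphi(v)=\ln^2(1/v)/v$ is decreasing on $(0,1]$. Treating the first step separately, we get

$$\sum_{z\in A}s_z\varphi(\xi_z)\le\varepsilon\varphi(\varepsilon)+\int_\varepsilon^1\varphi(v)\,dv\le L^2+\frac{L^3}3\le\frac43L^3 .$$

Lemma 6.1 and the Cauchy–Schwarz inequality now give

$$\ln^2\frac k2\le\Bigl(\sum_{z\in A}\ln\frac1{\xi_z}\Bigr)^2\le\Bigl(\sum_{z\in A}\frac{\xi_z}{s_z}\Bigr)\Bigl(\sum_{z\in A}s_z\varphi(\xi_z)\Bigr)\le\frac7{6\delta}\cdot\frac43L^3\le\frac{2L^3}\delta .$$

Let $k\ge16$, so that $\ln\ln k\ge1$. If $\delta<1/\ln^2k$, then (9) is immediate. Otherwise $L\le2\ln\ln k$, and (9) follows from the inequality just proved. □

## 7 Strong $1/k$-facets with large $k$

In this section we show that the exponent 2 in (9) cannot be increased. We build a facet whose coefficients lie close to a grid with $O(N)$ points. A chain of $N$ averaging relations forces a denominator divisible by $2^N$. The positions of the steps are chosen so that no inequality (4) has a very small positive slack.

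### 7.1 The construction

Fix $h\ge2$, and put $H=7\cdot2^h$ and $N=3H/28$. Let

$$Y=\{0,7,14,\dots,H\},\qquad X=\{x\in\mathbb Z:\ 3H/4<x<H,\ x\bmod7\in\{1,2,4\}\}.$$

List $X$ as $x_1>x_2>\dots>x_N$, so that $x_1=H-3$. The set of *labels* is

$$I=X\cup Y\cup\{-2x:x\in I^\circ\},\qquad\text{where }I^\circ=(X\cup Y)\setminus\{0,H\}.$$

We have $|I^\circ|=H/4-1$ and $|I|=H/2$. Define

$$\alpha(y)=y\quad(y\in Y),\qquad\alpha(x_j)=x_j-2^{-j},\qquad\alpha(-2x)=-2\alpha(x)\quad(x\in I^\circ).$$

Each $x\in I^\circ$ has two *parents* $x^-,x^+\in X\cup Y$.

- If $x\in Y$ is an odd multiple of $7\cdot2^i$, then $x^\pm=x\pm7\cdot2^i$.
- The parents of $x_1$ are $H-7$ and $H$.
- For $j\ge2$, put $x_j^\pm=x_j\pm d$ with $d=x_j\bmod7$. Then $x_j^-\in Y$ and $x_j^+=x_{j-1}$.

In every case $\alpha(x^-)+\alpha(x^+)=2\alpha(x)$. The set $X\cup Y$ can be ordered so that $0$ and $H$ come first and each label follows its parents.

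Next define $\rho(0)=0$ and

$$\rho(y)=2^{-y-4}\quad(y\in Y\setminus\{0\}),\qquad\rho(-2y)=-\tfrac14\quad(y\in Y\cap I^\circ),$$

$$\rho(x)=2^{-x},\qquad\rho(-2x)=-2^{1-x}\qquad(x\in X).$$

Let $B=2^{H+4}$ and $n=36BH$. A label $p$ has *size* and *value*

$$z(p)=\frac n3+B\bigl(p+\rho(p)\bigr),\qquad v(p)=\frac13+\frac{\alpha(p)}{6H}.$$

The sizes are integers in $(n/4,n/2)$, and they increase with $p$. The values also increase with $p$, and the largest is $v(H)=1/2$. Put $\gamma=1/(12H)$. Each value is at least $\gamma$, and any two values differ by at least $\gamma$.

We say that three labels, not necessarily distinct, *fit* if their sizes sum to at most $n$.

**Lemma 7.1** *The triples*

$$\{0,0,0\},\qquad\{x,x,-2x\},\qquad\{x^-,x^+,-2x\}\qquad(x\in I^\circ) \tag{10}$$

*fit and have total value 1. Every triple that fits has total value either 1 or at most $1-\gamma$.*

*Proof* Let $\nu$ be the sum of the three labels. Since $|\rho|\le1/4$, a triple fits if $\nu<0$ and does not fit if $\nu>0$. If $\nu=0$, it fits exactly when its $\rho$-sum is at most 0.

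For $x\in X$, a triple $\{x-d,\,x+d,\,-2x\}$ with $x-d\in Y\setminus\{0\}$ and $x+d\in X$ therefore fits exactly when $2^{d-4}+2^{-d}\le2$. For integer $d$ this means

$$0\le d\le4. \tag{11}$$

All triples in (10) have $\alpha$-sum 0, and hence total value 1. The triple $\{x_1^-,x_1^+,-2x_1\}$ has $\nu=-1$. The others have $\nu=0$ and nonpositive $\rho$-sum, where (11) covers the parents of $x_j$ for $j\ge2$. So they all fit.

Now take any triple that fits, so that $\nu\le0$. We must show that its $\alpha$-sum is either 0 or at most $-1/2$. We use the fact that a sum of one or two elements of $X$ is never divisible by 7.

Suppose first that the triple has no label $-2x$ with $x\in X$. Its $\alpha$-sum is then at most $\nu$, so we may assume $\nu=0$. By the divisibility fact, the triple contains either zero or three labels from $X$. Three such labels have a positive sum. So there are none, and the $\alpha$-sum is 0.

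Suppose next that the triple is $\{p,p',-2x_j\}$. If $p\le0$ or $p'\le0$, its $\alpha$-sum is at most $H-2\alpha(x_j)<-H/2$. So assume $p,p'>0$. The $\alpha$-sum is then at most $\nu+2^{1-j}$. This is at most $-1/2$ except in the following two cases.

*Case 1: $\nu=-1$ and $j=1$.* Here $p+p'=2H-7$. Hence $p,p'\in Y$, and the $\alpha$-sum is 0.

*Case 2: $\nu=0$.* Here $p+p'=2x_j$, so $p$ and $p'$ are not both in $Y$. If both are in $X$, then $2^{-p}+2^{-p'}\le2^{1-x_j}$, and strict convexity forces $p=p'=x_j$. Otherwise we may write $p=x_j-d\in Y$ and $p'=x_j+d\in X$. Then (11) forces $d=x_j\bmod7$, and $j\ge2$ because $x_1+4>H$. In both cases the triple belongs to (10). □

For $0\le i\le n/2$, let $\xi_i$ be the largest $v(p)$ with $z(p)\le i$, or 0 if there is no such label. For $i>n/2$, let $\xi_i=1-\xi_{n-i}$.

**Lemma 7.2** *We have $\xi\in S(n)$, and every inequality (4) that is strict at $\xi$ has slack at least $\gamma$.*

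*Proof* The equations of $S(n)$ hold by construction. Let $i\le j\le l$ have sum $n$.

If $l\ge n/2$, then $i\le n/4$, so $\xi_i=0$ and the slack is $\xi_{i+j}-\xi_j$ with $i+j\le n/2$. If $l<n/2$ and $\xi_i=0$, the slack is $(\frac12-\xi_j)+(\frac12-\xi_l)$. In both cases it is either 0 or at least $\gamma$. In the remaining case, $\xi_i,\xi_j,\xi_l$ are the values of three labels that fit, and Lemma 7.1 applies. □

### 7.2 A primal certificate

Let $\mathcal L$ be the following list of multisets:

- the sizes of each of the $H/2-1$ triples in (10);
- $\{f,\,n-f'\}$ for each of the $H/2+1$ landings $[f,f']$ of $\xi$ with $f\le n/2$, where a part 0 is omitted.

The list has $H$ members. Each has sum at most $n$ and value 1 under $\xi$. For $\eta\in S(n)$, the *slack* of a member is 1 minus its value under $\eta$. All these slacks are nonnegative, and we denote their sum by $\tau(\eta)$.

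**Lemma 7.3** *For every $\eta\in S(n)$ and every $i$, we have $|\eta_i-\xi_i|\le3\tau(\eta)$.*

*Proof* Put $\tau=\tau(\eta)$ and $\Delta(p)=\eta_{z(p)}-v(p)$. The triple $\{0,0,0\}$ has slack $-3\Delta(0)$. The member for the landing of value $1/2$ is $\{z(H),z(H)\}$, and it has slack $-2\Delta(H)$.

For $x\in I^\circ$, let $\sigma_x$ and $\sigma'_x$ be the slacks of $\{x,x,-2x\}$ and $\{x^-,x^+,-2x\}$. Then

$$2\Delta(x)=\Delta(x^-)+\Delta(x^+)+\sigma'_x-\sigma_x,\qquad\Delta(-2x)=-2\Delta(x)-\sigma_x .$$

In particular,

$$|\Delta(x)|\le\max\{|\Delta(x^-)|,|\Delta(x^+)|\}+\tfrac12(\sigma_x+\sigma'_x).$$

Process $X\cup Y$ with parents first. By induction, $|\Delta(x)|$ is at most half the sum of the slacks used up to and including $x$. Hence $|\Delta|\le\tau/2$ on $X\cup Y$, and $|\Delta|\le2\tau$ on $I$.

The member for a landing $[f,f']$ has slack $\eta_{f'}-\eta_f\le\tau$, and $f$ is either 0 or the size of a label. Since $\eta$ is non-decreasing, the bound follows for $i\le n/2$. Equation (3) extends it to all $i$. □

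**Theorem 7.4** *For each $h\ge2$ and $N=3\cdot2^{h-2}$, the vector $\xi$ constructed above is a $1/k$-facet with $k\ge2^N$ and*

$$g(\xi)\ge1+\frac1{9408N^2}\ge1+\frac{10^{-4}}{(\log_2k)^2}.$$

*Proof* Put $\theta=1/(108H^2)=1/(9408N^2)$. Let $q$ be $1+\theta$ times the average of the multiplicity vectors of the members of $\mathcal L$. Then $\xi q=1+\theta$. The member for the landing of value 0 has sum at most $3n/4$, so

$$\lambda q\le(1+\theta)\Bigl(1-\frac1{4H}\Bigr)<1 .$$

Let $\eta\in S(n)$ satisfy $\eta q>1$. Since $\eta q=(1+\theta)(1-\tau(\eta)/H)$, we have $\tau(\eta)<H\theta=\gamma/9$. By Lemma 7.3, the left side of each inequality (4) differs by less than $\gamma$ between $\xi$ and $\eta$. Lemmas 7.2 and 3.4 now show that $\xi$ is a knapsack facet with $g(\xi)\ge1+\theta$.

Finally, $\xi$ has the coefficient

$$v(x_N)=\frac{(2H+x_N)2^N-1}{6H\cdot2^N}<\frac12 .$$

Its numerator is odd, so $2^N$ divides $k$. □

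**Corollary 7.5** *Let $G(K)$ be the supremum of $g(\xi)-1$ over all $n$ and all $1/k$-facets with $k\ge K$. There are absolute constants $c,C>0$ such that, for all sufficiently large $K$,*

$$\frac c{(\log K)^2}\le G(K)\le\frac{C(\log\log K)^3}{(\log K)^2}.$$

*Proof* The right side of (9) is eventually decreasing in $k$, which gives the upper bound. For the lower bound, apply Theorem 7.4 with $h$ chosen so that $\log_2K\le N\le2\log_2K$. □

We leave open the correct power of $\log\log K$ in Corollary 7.5, and the best constant in Theorem 5.2.
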